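# Three-Source Extraction at the Square-Root Barrier Via Character Sums of Odd Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extractor of Chor and Goldreich outputs the discrete logarithm of $x-y\in\mathbb F_p$, reduced modulo $M$. Its known small-error analyses for general sources, whether as a two-source extractor or as a non-malleable one, need a source spread over many more than $\sqrt p$ points.

We pass this threshold for a combination of three of its values. Let $\chi$ be a nontrivial multiplicative character of fixed odd order modulo a prime $p$, and fix $\varepsilon>0$. For arbitrary sets with $|A|,|B|\ge\varepsilon\sqrt p$ and $|C|\ge p^{\varepsilon}$, we prove that
$$\sum_{a\in A}\sum_{b\in B}\sum_{c\in C}\chi(a-b)\chi(a-c)\overline\chi^{\,2}(b-c)=o(|A||B||C|).$$
This gives a three-source extractor for these sizes. It also shows that, for $p\equiv1\pmod 3$, a subset of $\mathbb F_p$ with no nonzero cube among its differences has size $o(\sqrt p)$.

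The main step uses the functional equation of an $L$-function to turn a small bias into an almost exact pattern, which the polynomial method then excludes. The proof gives no explicit rate. It does not cover the quadratic character, general bilinear sums, or non-malleability.

## 1 Introduction

Chor and Goldreich [CG88] proposed a simple way to obtain random bits from two independent weak sources: view the inputs as elements of a prime field, and output the discrete logarithm of their difference modulo a divisor $M$ of $p-1$. How much randomness the inputs need is still unknown.

**Definition 1.1.** The *min-entropy* of a random variable $X$ is $H_\infty(X)=-\log_2\max_x\Pr[X=x]$.

**Notation.** Throughout, $p$ is prime, and multiplicative characters of $\mathbb F_p$ take the value $0$ at $0$. A *weight* is a complex function of absolute value at most $1$. We write $\mathbb E$ for an average, and $\operatorname{ind}$ for the discrete logarithm to a fixed generator of $\mathbb F_p^\times$.

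The analysis of the extractor rests on Vinogradov's inequality. For nontrivial $\chi$,
$$\Bigl|\sum_{a,b}u(a)v(b)\chi(a-b)\Bigr|\le\sqrt p\,\|u\|_2\|v\|_2. \tag{1}$$
This gives cancellation on $A\times B$ when $|A||B|/p$ is large. Karatsuba [Kar91] obtained cancellation for $|A|\ge p^{1/2+\varepsilon}$ and $|B|\ge p^\varepsilon$. Dodis, Li, Wooley and Zuckerman [DLWZ14] showed that above entropy rate $1/2$ the extractor is even non-malleable, with a weak seed. They raised the possibility that it works at lower entropy.

All these arguments hold over every finite field, so they must stop at the square root. In $\mathbb F_{r^2}$, a character of order dividing $r+1$ is constant on the nonzero differences of the subfield $\mathbb F_r$.

Two kinds of argument go further in prime fields. The first uses additive structure. Chang [Cha08] treated sets of size $p^{4/9+\varepsilon}$ when one of them has small doubling. Hanson [Han17] obtained cancellation in $\sum\chi(a+b+c)$ for arbitrary sets of size $\varepsilon\sqrt p$.

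The second is the polynomial method. Hanson and Petridis [HP21] showed that a character of order $M$ cannot equal $1$ throughout $A-B$ when $|A||B|>(p-1)/M$. Cochrane [Coc26] recently reached the same conclusion for $|A|,|B|\ge10p^{2/5}$. These two theorems exclude a constant pattern of character values. An extractor must also exclude a pattern with a slight bias.

We exclude every constant bias for a sum built only from pairwise differences.

**Theorem 1.2.** *Let $M\ge3$ be odd and let $\varepsilon>0$. For every sufficiently large prime $p$, every character $\chi$ of $\mathbb F_p^\times$ of order $M$, all sets $A,B,C\subseteq\mathbb F_p$ with $|A|,|B|\ge\varepsilon\sqrt p$ and $|C|\ge p^\varepsilon$, and all weights $u,v,w$,*
$$\Bigl|\mathop{\mathbb E}_{a\in A,\,b\in B,\,c\in C}u(a)v(b)w(c)\,\chi(a-b)\chi(a-c)\overline\chi^{\,2}(b-c)\Bigr|\le\varepsilon.$$

The subfield example shows that this is false over general finite fields. For $M=3$ the summand is $\chi((a-b)(a-c)(b-c))$.

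For $M\mid p-1$ and distinct $x,y,z$, define
$$\mathsf{Ext}(x,y,z)=\operatorname{ind}(x-y)+\operatorname{ind}(x-z)-2\operatorname{ind}(y-z)\pmod M.$$
Set $\mathsf{Ext}=0$ when two inputs coincide.

**Theorem 1.3.** *Let $M\ge3$ be odd, let $0<\varepsilon<1$, and let $p\equiv1\pmod M$ be a sufficiently large prime. Suppose that $X,Y,Z$ are independent sources on $\mathbb F_p$ with*
$$H_\infty(X),H_\infty(Y)\ge\tfrac12\log_2p-\log_2(1/\varepsilon),\qquad H_\infty(Z)\ge\varepsilon\log_2p.$$
*Then $\mathsf{Ext}(X,Y,Z)$ is $\varepsilon$-close to uniform, even given any one of the three sources.*

We also obtain information about the original extractor when both inputs come from the same set.

**Theorem 1.4.** *Let $M$ be an odd prime, let $0<\varepsilon<1$, and let $p\equiv1\pmod M$ be a sufficiently large prime. Let $A\subseteq\mathbb F_p$ satisfy $|A|\ge\varepsilon\sqrt p$.*

1. *The set $A-A$ meets at least $(M+1)/2$ of the $M$ cosets of the nonzero $M$th powers.*
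2. *If $M=3$, each of the three cosets contains $a-a'$ for at least $(1/6-\varepsilon)|A|^2$ pairs $(a,a')\in A^2$.*
3. *If $M=3$ and $\chi$ is a cubic character, there is $A'\subseteq A$ with $|A'|\ge\varepsilon|A|/4$ such that $|\mathbb E_{a,a'\in A'}u(a)v(a')\chi(a-a')|\le\varepsilon$ for all weights $u,v$.*

By part 2, the cubic Paley graph has independence number $o(\sqrt p)$. Sets whose differences avoid the cubes were studied by Matolcsi and Ruzsa [MR21]. For prime moduli, (1) gives the bound $O(\sqrt p)$, and we know of no earlier bound of smaller order. The results of [HP21, Coc26] do not apply, because the differences may occupy two cosets.

**Related work and scope.** Other functions give much better extractors. There are non-malleable extractors with asymptotically optimal parameters [Li23], and two-source extractors with exponentially small error at every constant entropy rate [Li26, Lew26]. Our contribution concerns the multiplicative character sums themselves. We do not settle the non-malleability question of [DLWZ14]. Nor do we prove cancellation in (1) for two arbitrary sets of size $\varepsilon\sqrt p$, which would imply Theorem 1.2.

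**Organization.** Section 2 outlines the proof, and Section 3 collects the tools. Section 4 derives the extractor from Theorem 1.2, which is proved in Section 5. Section 6 treats difference sets.

## 2 Overview of the Proof

Suppose the sum in Theorem 1.2 is large. Then $\chi$ is biased between parts of $A$ and $B$ and between parts of $A$ and $C$, while $\chi^2$ is biased between parts of $B$ and $C$. We split each matrix of character values into a structured part and a remainder that is unbiased on every large rectangle. We call the remainder noise.

The first step shows that on some part of $B\times B$ there is no noise at all. For a function $F(b,b',c)$, consider its correlations with $\chi(g(b)g(b')g(c))$ as $g$ runs over quadratic polynomials. If $F$ is noise in $(b,b')$ times a function of $c$, Weil's bound makes the sum of the squared correlations $o(p)$.

A functional equation says that this sum barely changes if we conjugate $\chi$ and multiply $F$ by $\chi^2((b-b')(b-c)(b'-c))$. We take $F$ to contain the conjugate of the noise in $\chi^2(b-b')$. After the multiplication, that noise contributes its variance, which is nonnegative. The quadratics with both roots in $A$ detect this variance, and there are on the order of $p$ of them. So the variance is zero. We call a set without noise *rigid*.

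The second step enlarges a rigid set. The first step shows that a rigid set absorbs the points biased toward it under both $\chi$ and $\chi^2$. A Jacobi sum identity then forces a nearly maximal rigid set to have about $\sqrt p$ elements, and forces its character matrix to be almost of rank one.

The last step excludes such a matrix by a version of the Hanson–Petridis argument that tolerates errors. Only this step uses the primality of the field size.

## 3 Preliminaries

### 3.1 Probability distributions

Closeness is measured in variation distance. For an integer $N$, a source of min-entropy at least $\log_2N$ is a convex combination of uniform distributions on sets of size $N$.

Let $R$ take values in $\mathbb Z_M$, let $Q$ be another random variable, and let $U$ be uniform on $\mathbb Z_M$ and independent of $Q$. By Fourier inversion, the distance between $(R,Q)$ and $(U,Q)$ is at most
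$$\sum_{\phi\ne1}\mathbb E_Q\bigl|\mathbb E[\phi(R)\mid Q]\bigr|, \tag{2}$$
where $\phi$ runs over the characters of $\mathbb Z_M$.

### 3.2 Weil's bound

Let $\mathcal G$ be the set of the $p^2+p+1$ monic polynomials of degree at most $2$ over $\mathbb F_p$. Call a tuple *paired* if each of its entries occurs at least twice. A random tuple in $S^{2k}$ is paired with probability $O_k(|S|^{-k})$.

**Lemma 3.1.** *If $\chi_1,\dots,\chi_m$ are nontrivial and $(x_1,\dots,x_m)$ is not paired, then*
$$\Bigl|\sum_{y\in\mathbb F_p}\prod_i\chi_i(x_i-y)\Bigr|\le m\sqrt p,\qquad\Bigl|\sum_{g\in\mathcal G}\prod_i\chi_i(g(x_i))\Bigr|\le m^2p.$$

*Proof.* The map $g\mapsto\prod_i\chi_i(g(x_i))$ is a nonprincipal Dirichlet character of $\mathbb F_p[X]$, to a modulus of degree at most $m$. Its $L$-function is a polynomial of degree at most $m-1$. By Weil's theorem, the inverse roots have absolute value at most $\sqrt p$ (see [Ros02]). The sum over monic polynomials of degree $j$ is therefore at most $\binom{m-1}{j}p^{j/2}$ in absolute value. ∎

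### 3.3 Limits of finite sets

Fix an odd $M\ge3$, a sequence of primes $p\to\infty$, and a character $\chi$ of order $M$ for each. Then $\chi(-1)=1$, and $\chi^2$ is nontrivial. Limits are taken along a fixed nonprincipal ultrafilter.

An *internal set* $S$ is the ultraproduct of a sequence $S_p\subseteq\mathbb F_p$. Put $\mu(S)=\lim|S_p|/\sqrt p$. We call $S$ *critical* if $0<\mu(S)<\infty$. We call it *large* if $\lim\log|S_p|/\log p>0$.

Every finite product of large sets carries the Loeb probability measure. We use the following standard facts (see [ES12]).

* A uniformly bounded sequence of functions has a measurable limit, whose average is the limit of the averages.
* Every bounded measurable function agrees almost everywhere with such a limit, with the same bound. Every measurable set agrees with an internal set up to a null set.
* Fubini's theorem holds.

On a critical set we write $\int_Sf=\mu(S)\,\mathbb E_Sf$, and we extend $\mu$ to its measurable subsets accordingly.

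The Loeb $\sigma$-algebra of $S\times T$ contains the product of the $\sigma$-algebras of $S$ and $T$. The *structured part* $F^\circ$ of a bounded function $F$ is its conditional expectation on this product $\sigma$-algebra. Taking structured parts commutes with restriction to rectangles. For both finite and internal sets, define
$$\|F\|_\square=\sup_{u,v\text{ weights}}\bigl|\mathbb E\,F(x,y)u(x)v(y)\bigr|.$$

**Lemma 3.2.**

1. *If $F$ is the limit of uniformly bounded functions $F_p$, then $\lim\|F_p\|_\square=\|F^\circ\|_\square$. This is zero exactly when $F^\circ=0$ almost everywhere.*
2. *Given a finite simple graph, assign a variable and a bounded function $f_i$ to each vertex, and a bounded function $F_{ij}$ to each edge. Then*
$$\mathbb E\prod_if_i(x_i)\prod_{ij}F_{ij}(x_i,x_j)=\mathbb E\prod_if_i(x_i)\prod_{ij}F^\circ_{ij}(x_i,x_j).$$

*Proof.* By definition, $F-F^\circ$ has average zero against every product $u(x)v(y)$. Part 1 follows because weights pass to limits and can be represented by sequences of weights, and because rectangles generate the product $\sigma$-algebra.

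For part 2, replace one edge at a time. Once all variables other than $x_i,x_j$ are fixed, the factors other than $F_{ij}$ form a product $u(x_i)v(x_j)$. ∎

Let $K(x,y)$ be the limit of $\chi(x-y)$, and put
$$W=K^\circ,\qquad V=(K^2)^\circ.$$
These functions are symmetric and bounded by $1$. The diagonal is null, so $K^M=1$ almost everywhere.

## 4 The Extractor

*Proof of Theorem 1.3, assuming Theorem 1.2.* By convexity, we may take the sources to be uniform on sets of sizes $\lfloor\varepsilon\sqrt p\rfloor$, $\lfloor\varepsilon\sqrt p\rfloor$ and $\lfloor p^\varepsilon\rfloor$. Two inputs coincide with probability $o(1)$.

Let $\phi$ be a nontrivial character of $\mathbb Z_M$. Then $\chi=\phi\circ\operatorname{ind}$ is a nontrivial multiplicative character whose order divides $M$. For distinct inputs,
$$\phi(\mathsf{Ext}(x,y,z))=\chi(x-y)\chi(x-z)\overline\chi^{\,2}(y-z).$$

Apply (2) with $Q$ equal to the revealed source. Each absolute value can be replaced by a weight depending on $Q$. Theorem 1.2, with parameter $\varepsilon/(2M)$, bounds each term by $\varepsilon/(2M)+o(1)$. The total is at most $\varepsilon$ for large $p$. ∎

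## 5 A Character Sum Estimate

### 5.1 Two identities

The first identity is a classical evaluation, often called the star–triangle relation. Let $J=\sum_x\chi(x(1-x))$. Since $\chi^2$ is nontrivial, this Jacobi sum has absolute value $\sqrt p$.

**Lemma 5.1.** *For distinct $s_1,s_2,s_3$,*
$$\sum_y\chi(y-s_1)\chi(y-s_2)\overline\chi^{\,2}(y-s_3)=J\,\chi^2(s_1-s_2)\overline\chi(s_1-s_3)\overline\chi(s_2-s_3)-1.$$

*Proof.* Put $\alpha=s_3-s_1$, $\beta=s_3-s_2$ and $z=1/(y-s_3)$. The left side becomes $\sum_{z\in\mathbb F_p}\chi((1+\alpha z)(1+\beta z))-1$. Now substitute $x=\beta(1+\alpha z)/(\beta-\alpha)$, for which
$$(1+\alpha z)(1+\beta z)=-x(1-x)\frac{(\beta-\alpha)^2}{\alpha\beta}.$$
This gives the stated value. ∎

For $\mathbf s,\mathbf t\in\mathbb F_p^3$, write
$$\chi_g(\mathbf s)=\prod_{i=1}^3\chi(g(s_i)),\qquad \Delta(\mathbf s)=\prod_{i<j}\chi^2(s_i-s_j),\qquad G(\mathbf s,\mathbf t)=\sum_{g\in\mathcal G}\chi_g(\mathbf s)\overline{\chi_g(\mathbf t)}.$$

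The second identity is a case of the functional equation for Dirichlet $L$-functions over $\mathbb F_p[X]$. We prove it directly, by the duality of Reed–Solomon codes.

**Lemma 5.2.** *If the six entries of $(\mathbf s,\mathbf t)$ are distinct, then*
$$G(\mathbf s,\mathbf t)=\Delta(\mathbf s)\overline{\Delta(\mathbf t)}\;\overline{G(\mathbf s,\mathbf t)}.$$

*Proof.* Write $(x_1,\dots,x_6)=(\mathbf s,\mathbf t)$. Let $\chi_i=\chi$ for $i\le3$ and $\chi_i=\overline\chi$ for $i>3$. The product of these characters is trivial, so
$$(p-1)G(\mathbf s,\mathbf t)=\sum_{\deg g\le2}\prod_i\chi_i(g(x_i)),$$
where $g$ is no longer required to be monic.

Insert the expansions $\chi_i(v)=\tau(\overline\chi_i)^{-1}\sum_\xi\overline\chi_i(\xi)e^{2\pi\mathrm i\xi v/p}$, where $\tau$ denotes the Gauss sum. The six Gauss sums have product $(\tau(\chi)\tau(\overline\chi))^3=p^3$. The sum over $g$ equals $p^3$ if $\sum_i\xi_ig(x_i)=0$ for all $g$ of degree at most $2$, and vanishes otherwise.

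Let $P=\prod_i(X-x_i)$. The surviving vectors are exactly those of the form $\xi_i=h(x_i)/P'(x_i)$ with $\deg h\le2$. Indeed, these satisfy the condition by Lagrange interpolation, and both spaces have dimension $3$. Hence
$$G(\mathbf s,\mathbf t)=\overline{G(\mathbf s,\mathbf t)}\prod_i\chi_i(P'(x_i)).$$
Finally, $\prod_i\chi_i(P'(x_i))=\prod_{i<j}(\chi_i\chi_j)(x_i-x_j)=\Delta(\mathbf s)\overline{\Delta(\mathbf t)}$. ∎

### 5.2 Character sum over quadratics

**Theorem 5.3.** *Suppose $|B|\ge\gamma\sqrt p$ and $|C|\ge p^{1/k}$, where $\gamma>0$ and $k$ is a positive integer. Let $Z$ be a weight on $B\times B$ and $f$ a weight on $C$. For $0<\theta\le1$,*
$$\frac1p\sum_{g\in\mathcal G}\Bigl|\mathop{\mathbb E}_{\mathbf s\in B\times B\times C}Z(s_1,s_2)f(s_3)\Delta(\mathbf s)\overline{\chi_g(\mathbf s)}\Bigr|^2\ll_{\gamma,k}\theta^2+\theta^{-2k}\|Z\|_\square^2+\frac1{|B|}+\frac1{|C|}.$$

*Proof.* Put $F(\mathbf s)=Z(s_1,s_2)f(s_3)$ and $\rho=1/|B|+1/|C|$. The sum over $g$ in the statement equals
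$$\Theta=\mathbb E_{\mathbf s,\mathbf t}\,F(\mathbf s)\overline{F(\mathbf t)}\,\Delta(\mathbf s)\overline{\Delta(\mathbf t)}\,\overline{G(\mathbf s,\mathbf t)}.$$
We compare it with
$$\Theta'=\mathbb E_{\mathbf s,\mathbf t}\,F(\mathbf s)\overline{F(\mathbf t)}\,G(\mathbf s,\mathbf t)=\sum_{g\in\mathcal G}\bigl|\mathbb E_{\mathbf s}F(\mathbf s)\chi_g(\mathbf s)\bigr|^2.$$

By Lemma 5.2, the summands agree when the six entries are distinct. A repetition occurs with probability $O(\rho)$. If the tuple is not paired, then $|G|=O(p)$ by Lemma 3.1.

A paired tuple occurs with probability $O(\rho|B|^{-2})$. To see this, group the six variables into blocks of equal values, each of size at least two. If two blocks consist only of variables from $B$, then the two variables from $C$ form the third block, and the probability is $O(|B|^{-2}|C|^{-1})$. Every other pattern has probability $O(|B|^{-3})$. For paired tuples we use $|G|=O(p^2)$. Altogether,
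$$|\Theta-\Theta'|\ll_\gamma\rho p.$$

Now $\Theta'=\sum_g|\alpha(g)|^2|\beta(g)|^2$, where
$$\alpha(g)=\mathbb E_{b,b'\in B}Z(b,b')\chi(g(b))\chi(g(b')),\qquad\beta(g)=\mathbb E_{c\in C}f(c)\chi(g(c)).$$
Expanding the powers and applying Lemma 3.1 gives
$$\sum_g|\alpha(g)|^2\ll p+\frac{p^2}{|B|^2}\ll_\gamma p,\qquad\sum_g|\beta(g)|^{2k}\ll_kp+\frac{p^2}{|C|^k}\ll p.$$

The polynomials with $|\beta(g)|\le\theta$ therefore contribute $O_\gamma(\theta^2p)$ to $\Theta'$. There are $O_k(\theta^{-2k}p)$ others. Each contributes at most $\|Z\|_\square^2$, because $|\alpha(g)|\le\|Z\|_\square$. ∎

### 5.3 From bias to rigidity

We now work with the limits of Section 3.3. The next lemma is the central step of the proof.

**Lemma 5.4.** *Let $A$ and $B$ be critical, and let $C$ be large. The sets may overlap. For almost every $(a,b,b',c)\in A\times B\times B\times C$,*
$$\bigl(1-|V(b,b')|^2\bigr)\,V(b,c)V(b',c)\,W(a,b)W(a,b')W(a,c)=0.$$

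*Proof.* Take measurable weights $f_1,f_2$ on $B$ and $f$ on $C$. Put
$$Z(b,b')=\tfrac12\,\overline{\bigl(K^2-V\bigr)(b,b')}\,f_1(b)f_2(b').$$
This is a weight, and
$$Z^\circ=0,\qquad (ZK^2)^\circ(b,b')=\tfrac12\bigl(1-|V(b,b')|^2\bigr)f_1(b)f_2(b').$$

Represent $Z$ and $f$ by sequences of weights. By Lemma 3.2(1), $\lim\|Z_p\|_\square=0$. Apply Theorem 5.3, take the limit in $p$, and then let $\theta\to0$. The left side of that theorem has limit zero.

Keep only the polynomials $g=(X-a)(X-a')$ with $a,a'\in A_p$. Each arises from at most two ordered pairs, and $|A_p|^2/p$ has a positive limit. By Cauchy's inequality, for all weights $h,h'$ on $A$,
$$\mathbb E\;h(a)h'(a')f(c)\,(ZK^2)(b,b')\,K^2(b,c)K^2(b',c)\prod_{s\in\{b,b',c\}}\overline{K(a,s)K(a',s)}=0.$$

By Lemma 3.2(2), we may replace the nine functions of two variables by their structured parts. It follows that
$$\bigl(1-|V(b,b')|^2\bigr)V(b,c)V(b',c)\prod_{s\in\{b,b',c\}}\overline{W(a,s)W(a',s)}$$
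has average zero against every product of weights in the five variables. This function is measurable for the product $\sigma$-algebra, so it vanishes almost everywhere.

Take absolute values and average over $a$ and $a'$. For almost every $(b,b',c)$, we get
$$\bigl(1-|V(b,b')|^2\bigr)\,|V(b,c)V(b',c)|\,\bigl(\mathbb E_a|W(a,b)W(a,b')W(a,c)|\bigr)^2=0,$$
which is the assertion. ∎

**Definition 5.5.** A critical set $S$ is *rigid* if $|V|=1$ almost everywhere on $S\times S$. We identify sets that differ by a null set.

Suppose $|V|=1$ almost everywhere on a rectangle. There we have $\mathbb E|K^2-V|^2=1-\mathbb E|V|^2=0$. Since $M$ is odd, $K=(K^2)^{(M+1)/2}$ is then measurable for the product $\sigma$-algebra. So, almost everywhere on that rectangle,
$$K=W,\qquad V=W^2,\qquad W^M=1. \tag{3}$$

**Lemma 5.6.** *Let $S$ be rigid, and let $T\supseteq S$ be critical. Let $T'$ be the set of $y\in T$ for which neither $W(y,\cdot)$ nor $V(y,\cdot)$ vanishes almost everywhere on $S$. Then $T'$ is rigid and contains $S$.*

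*Proof.* The inclusion follows from (3). Apply Lemma 5.4 with $A=C=S$ and $B=T$. Since $|W|=1$ on $S\times S$, for almost every $(b,b')\in T\times T$ we have $|V(b,b')|=1$ whenever
$$\int_S|W(a,b)W(a,b')|\,da>0\quad\text{and}\quad\int_S|V(b,c)V(b',c)|\,dc>0.$$

Both conditions hold for almost every $(b,b')\in T'\times S$. Thus $|V|=1$ on $T'\times S$, and by (3) also $|W|=1$ there. It follows that both conditions hold almost everywhere on $T'\times T'$. ∎

### 5.4 There are no rigid sets

For a rigid set $S$, consider the rows $w_s=W(\cdot,s)\in L^4(S)$. The function $W$ is measurable for a product of countably generated $\sigma$-algebras. Hence $s\mapsto w_s$ is a measurable map into a separable subspace of $L^4(S)$.

Let $\mathcal R$ be the support of its distribution. Almost every row lies in $\mathcal R$. Every neighborhood of a member of $\mathcal R$ contains $w_s$ for a set of $s$ of positive measure. By (3), the values of each member are $M$th roots of unity.

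**Lemma 5.7.** *Every rigid set satisfies $\mu(S)\le4$.*

*Proof.* Let $T\subseteq S$ be critical. Lemma 3.1 gives
$$\frac1{\sqrt p}\sum_y\bigl|\mathbb E_{s\in T_p}\chi(y-s)\bigr|^4\le4+O\bigl(\sqrt p/|T_p|^2\bigr).$$
Restricting $y$ to $S_p$ and passing to the limit, we obtain $\|\mathbb E_{s\in T}w_s\|_4\le4^{1/4}$.

Given $w\in\mathcal R$ and $\eta>0$, choose $T$ so that $\|w_s-w\|_4\le\eta$ for almost all $s\in T$. Then $\mu(S)^{1/4}=\|w\|_4\le4^{1/4}+\eta$. Let $\eta\to0$. ∎

Put $j=\lim J/\sqrt p$, so that $|j|=1$.

**Lemma 5.8.** *Let $S_1,S_2,S_3$ be critical subsets of a critical set $S$, put $\Pi=S_1\times S_2\times S_3$, and let $\eta>0$. There is a critical set $T\supseteq S$ such that*
$$\Bigl|\int_T\int_\Pi W(y,s_1)W(y,s_2)\overline{V(y,s_3)}\,d\mathbf s\,dy-j\int_\Pi V(s_1,s_2)\overline{W(s_1,s_3)W(s_2,s_3)}\,d\mathbf s\Bigr|\le\eta.$$

*Proof.* Let $(\chi_1,\chi_2,\chi_3)=(\chi,\chi,\overline\chi^{\,2})$, and put $h_i(y)=p^{-1/2}\sum_{s\in S_{i,p}}\chi_i(y-s)$. By Lemma 5.1,
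$$\frac1{\sqrt p}\sum_y(h_1h_2h_3)(y)=\frac{J}{p^2}\sum_{\mathbf s\in\Pi_p}\chi^2(s_1-s_2)\overline\chi(s_1-s_3)\overline\chi(s_2-s_3)+O(p^{-1/2}).$$
The error term includes the triples with a repetition. There are $O(p)$ triples with exactly two equal entries, and each has complete sum $O(\sqrt p)$ by Lemma 3.1. There are $O(\sqrt p)$ constant triples, and each has complete sum at most $p$.

Inequality (1) gives $\sum_y|h_i(y)|^2\le|S_p|$. For $\theta>0$, set $T_p=S_p\cup\{y:|h_3(y)|>\theta\}$. Then $|T_p|\le(1+\theta^{-2})|S_p|$, so $T$ is critical. By Cauchy's inequality, the points outside $T_p$ contribute at most $\theta|S_p|/\sqrt p$ to the left side.

Take $\theta=\eta/\mu(S)$, pass to the limit, and apply Lemma 3.2(2) to both sides. ∎

The next lemma is a statement about a single prime field. Its auxiliary polynomials are those of Hanson and Petridis [HP21]. To allow errors, we use a whole space of them and count the zeros of its Wronskian, as Guruswami and Kopparty [GK16] did for subspace designs. Cochrane [Coc26] also uses a Wronskian count of this kind.

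**Lemma 5.9.** *Let $p$ be sufficiently large, and let $S\subseteq\mathbb F_p$ have size $n$, where $0.9\sqrt p\le n\le2\sqrt p$. Let $u,v$ map $S$ to the $M$th roots of unity. Then $\chi(x-y)\ne u(x)v(y)$ for more than $n^2/100$ pairs $(x,y)\in S^2$.*

*Proof.* Suppose not. Put $t=(p-1)/M$. Identify the complex $M$th roots of unity with those in $\mathbb F_p$ in such a way that $\chi(x)$ corresponds to $x^t$. Let
$$E_x=\{y\in S:(x-y)^t\ne u(x)v(y)\},$$
so that $\sum_{x\in S}|E_x|\le n^2/100$.

Put $d=\lceil n/10\rceil$, $m=n-d$ and $N=t+m-1$. For large $p$ we have $n\le N<p$. The vectors $c\in\mathbb F_p^S$ with $\sum_yc_yy^i=0$ for $0\le i<m$ form a space of dimension $d$. To each such vector associate
$$F_c(X)=\sum_{y\in S}c_y\,v(y)^{-1}(X-y)^N.$$
The polynomials $(X-y)^N$ are linearly independent, by Vandermonde's determinant and the inequalities $n\le N<p$. So the $F_c$ form a space of dimension $d$.

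Suppose $c$ vanishes on $E_x$. For $0\le i<m$, the $i$th derivative of $F_c$ at $x$ is a multiple of
$$\sum_yc_y\,v(y)^{-1}(x-y)^{t+m-1-i}=u(x)\sum_yc_y(x-y)^{m-1-i}=0.$$
Thus a subspace of dimension at least $d-|E_x|$ vanishes to order at least $m$ at $x$.

The Wronskian of the space is nonzero. Indeed, in a basis with distinct degrees, its leading coefficient is a nonzero multiple of the Vandermonde determinant of those degrees, and they are all less than $p$. The degree of the Wronskian is at most $dN$.

A change of basis multiplies the Wronskian by a nonzero constant. So it vanishes at each $x\in S$ to order at least $(d-|E_x|)(m-d)$. Summing over $x$ gives
$$dN\ge\Bigl(nd-\frac{n^2}{100}\Bigr)(m-d)\ge0.9\,nd\,(0.8n-2).$$
Hence $0.9n(0.8n-2)\le p/3+n$. This is false for large $p$, since $n^2\ge0.81p$. ∎

**Proposition 5.10.** *No set is rigid.*

*Proof.* Suppose that rigid sets exist, and put $\delta=1/(100M^2)$. By Lemma 5.7, we may choose a rigid $S$ such that every rigid set has measure less than $\mu(S)+\delta$. Define
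$$D(\mathbf s)=\int_SW(y,s_1)W(y,s_2)\overline{V(y,s_3)}\,dy-jV(s_1,s_2)\overline{W(s_1,s_3)W(s_2,s_3)}.$$

Given a box $\Pi$ and $\eta>0$, take $T$ from Lemma 5.8 and $T'$ from Lemma 5.6. Points of $T\setminus T'$ contribute nothing to the first integral of Lemma 5.8. Since $T'$ is rigid, $\mu(T'\setminus S)<\delta$. Therefore
$$\Bigl|\int_\Pi D\Bigr|\le\delta\,\mu(S_1)\mu(S_2)\mu(S_3)+\eta.$$
Letting $\eta\to0$, we see that the average of $D$ on every box has absolute value at most $\delta$. As $D$ is measurable for the product $\sigma$-algebra, $|D|\le\delta$ almost everywhere.

By (3), the second term in $D$ has absolute value $1$. Thus
$$1-\delta\le\Bigl|\int_Sw_1w_2\overline{w_3}^{\,2}\Bigr|\le1+\delta \tag{4}$$
for almost every triple of rows. The integral is continuous on $L^4(S)^3$, so (4) holds for all $w_1,w_2,w_3\in\mathcal R$, including repeated ones.

Fix $w\in\mathcal R$. Taking $w_1=w_2=w_3=w$ gives $|\mu(S)-1|\le\delta$. Taking $w_1=w_s$ and $w_2=w_3=w$ then gives $|\mathbb E_S\,w_s\overline w|\ge1-2\delta$ for almost every $s$.

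For such an $s$, write $q=w_s\overline w$. Then
$$\mathbb E_{y,y'}|q(y)-q(y')|^2=2-2|\mathbb Eq|^2\le8\delta.$$
Distinct $M$th roots of unity are at distance at least $4/M$. Hence $\Pr[q(y)\ne q(y')]\le\delta M^2/2=1/200$. So $q$ takes a single value $v(s)$ outside a fraction $1/200$ of $S$.

We conclude that $K(y,s)=w(y)v(s)$ outside a fraction $1/200$ of $S\times S$. Represent $w$ and $v$ by sequences of functions with values in the $M$th roots of unity. Since $|\mu(S)-1|\le\delta$, this contradicts Lemma 5.9 for arbitrarily large primes in the sequence. ∎

### 5.5 Completing the estimate

**Theorem 5.11.** *Suppose $\mu(A),\mu(B)>0$ and $C$ is large. Then $W(a,b)W(a,c)V(b,c)=0$ almost everywhere on $A\times B\times C$.*

*Proof.* If $\mu(A)$ or $\mu(B)$ is infinite, then (1) and Lemma 3.2(1) give $W=0$ on $A\times B$. So assume that both sets are critical.

Suppose the conclusion fails. Then, for a set of pairs $(a,c)$ of positive measure, $W(a,c)\ne0$ and the set
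$$S_{a,c}=\{b\in B:W(a,b)V(b,c)\ne0\}$$
has positive measure. By Lemma 5.4 and Fubini's theorem, $S_{a,c}$ is rigid for almost all of these pairs. This contradicts Proposition 5.10. ∎

*Proof of Theorem 1.2.* If the theorem fails for some $M$ and $\varepsilon$, take counterexamples along a sequence $p\to\infty$. By Lemma 3.2(2), the averages have limit
$$\mathbb E\,u(a)v(b)w(c)\,W(a,b)W(a,c)\overline{V(b,c)}.$$
This has absolute value at least $\varepsilon$, but it is zero by Theorem 5.11. ∎

## 6 Application to Difference Sets

*Proof of Theorem 1.4.* For each part, suppose there are counterexamples along a sequence $p\to\infty$. Their limit $A$ has $\mu(A)>0$. There are only finitely many sets of cosets, so we may assume that the offending cosets, labeled by the values of $\chi$, are the same for all $p$.

For each $M$th root of unity $\zeta$, let $\pi_{x,y}(\zeta)$ be the structured part of the indicator of $K(x,y)=\zeta$. For almost every $(x,y)$, this is a probability distribution on the $M$th roots of unity. Its Fourier coefficients are $W_k(x,y)$, where $W_k=(K^k)^\circ$.

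*Part 1.* Color the pair $\{x,y\}$ by
$$\Sigma(x,y)=\{k\in\mathbb Z_M\setminus\{0\}:W_k(x,y)\ne0\}.$$
There are finitely many colors. Apply Ramsey's theorem to a sufficiently large fixed number of independent random points. It shows that the triangles of some single color $\Sigma$ have positive measure.

Theorem 5.11, applied to $\chi^k$, shows that $k$ and $2k$ cannot both lie in $\Sigma$. Hence $|\Sigma|\le(M-1)/2$. So, for a set of pairs of positive measure, $\pi_{x,y}$ has at most $(M+1)/2$ nonzero Fourier coefficients.

For prime $M$, the supports of a nonzero function on $\mathbb Z_M$ and of its Fourier transform have total size at least $M+1$ [Tao05]. These distributions therefore have at least $(M+1)/2$ points in their support. But a coset missed by every $A_p-A_p$ has $\pi_{x,y}(\zeta)=0$ almost everywhere. This is a contradiction.

*Part 2.* Now $M=3$, so $V=\overline W$. Join $x$ and $y$ when $W(x,y)\ne0$. By Theorem 5.11, the triangles of this graph have measure zero.

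Let $d(x)$ be the density of the neighborhood of $x$. For almost every edge, $d(x)+d(y)\le1$. Averaging over edges gives $2\,\mathbb Ed^2\le\mathbb Ed$, and so $\mathbb Ed\le1/2$, as in Mantel's theorem.

On pairs that are not edges, $\pi_{x,y}$ is uniform. Each coset therefore receives a limiting proportion of at least $\frac12\cdot\frac13=\frac16$ of the differences, a contradiction.

*Part 3.* If $\mathbb Ed\le\varepsilon/2$, then $\|W\|_\square\le\varepsilon/2$, and we take $A'=A$. Otherwise, the vertices whose neighborhoods have density greater than $\varepsilon/2$ form a set of positive measure. For almost every such vertex, the neighborhood spans only a null set of edges. Let $A'$ be one of these neighborhoods, so that $W=0$ on $A'\times A'$.

In either case, Lemma 3.2(1) shows that $A'_p$ has the required properties for infinitely many primes in the sequence. This is again a contradiction. ∎

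## 7 Future Directions

Three questions remain. First, can $\varepsilon\sqrt p$ be replaced by $p^{1/2-c}$? Theorem 5.3 is quantitative, but Section 5.4 relies on finding many nearly equal rows, which we obtain by compactness.

Second, is Theorem 1.2 true for characters of even order? For the quadratic character, $\Delta$ equals $1$ on distinct triples, so Lemma 5.2 gives no information.

Third, can the triangle be dispensed with? Our argument does not rule out a bias between two sets when no third set is biased toward both. Excluding this case would extend the two-source Chor–Goldreich extractor to sets of size $\varepsilon\sqrt p$. Non-malleability at that entropy asks for a further estimate, for $\chi(x-y)\chi'(x-\mathcal A(y))$ with an arbitrary tampering function $\mathcal A$ that has no fixed points.
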